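# Global Changes Decouple the Arms from the Changepoints in Piecewise i.i.d Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider piecewise i.i.d. bandits with $K$ arms, $G$ pieces and horizon $T$ in which changes are global: between any two times, all arms have moved by comparable amounts. The best known regret is $\tilde O(\sqrt{KGT})$, the same as for arbitrary changes. We show that the minimax regret is
$$\tilde\Theta\Big(\sqrt{GT}+\min\big\{\sqrt{KGT},\,K^{1/3}T^{2/3}\big\}\Big).$$
The costs of many arms and of many changes therefore add rather than multiply. Regret can be sublinear even when each piece is much shorter than $K$. Our policy does not know $G$, and the changepoints need not be separated or detectable. For total variation $V$ it attains $\tilde O((K+V)^{1/3}T^{2/3})$. Given a lower bound $\Delta$ on the optimality gaps, its regret is polylogarithmic in $T$, and each changepoint costs $\tilde O(1/\Delta)$ however large $K$ is. Finally, we treat arbitrary instances. If the horizon splits into $M$ intervals with global changes inside each, the term $K^{1/3}T^{2/3}$ becomes $(MK)^{1/3}T^{2/3}$. We prove matching lower bounds for all of these rates.

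## 1. Introduction

We study the piecewise i.i.d. multi-armed bandit problem. In each of $T$ rounds a learner pulls one of $K$ arms and receives a random reward. Unknown changepoints cut the horizon into $G$ pieces, and the mean rewards are fixed within each piece. For arbitrary changes the minimax regret is $\tilde\Theta(\sqrt{KGT})$. The learner must also keep exploring bad arms, in case one of them improves unseen.

Mukherjee and Maillard (2019) analysed the global changepoint model, in which all arms change together. Their example is a pathogen whose response to every treatment shifts at once. The arm being played then announces each change, so forced exploration should be unnecessary. Komiyama et al. (2024) made the model quantitative by requiring the arms to move by comparable amounts. Both papers use this structure only to detect a change, after which they learn all $K$ arms again. Their worst-case rates do not improve on the rate for arbitrary changes, and Mukherjee and Maillard leave the dependence on $K$ as a question for future work.

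We determine that dependence. If the arms move by comparable amounts between *any two* times, then the mean of one arm identifies the whole mean vector. A learner can use this to recognise a regime it has met before and resume what it had learned there. The difficulty is that the relation between the arms is unknown, only one arm is seen at a time, and changes too brief to detect can corrupt whatever is stored. The contributions are the following.

**1. Problem setup:** We make one assumption on the changes, and none on their spacing or size. The assumption has to concern all pairs of times. If it is imposed only at each changepoint, $\sqrt{KGT}$ remains a lower bound (Theorem 4(d)).

**2. Algorithmic:** The Landmark Changepoint Detector (LM-CPD) describes a regime by one arm and one number, and attaches a bandit learner to each description. A variant, LM-CPD-Mix, also handles local changes.

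**3. Regret bounds:** We prove matching gap-independent and gap-dependent bounds (Table 1). Throughout, $\tilde O$ hides only powers of $\log T$ and of the comparability constant $\kappa$.

**Table 1: Comparison of policies, up to $\tilde O$ factors.** $S$ is the number of distinct mean vectors.

| Policy | Changes | Gap-independent | Gap-dependent |
|---|---|---|---|
| Auer et al. (2019) | arbitrary | $\sqrt{KGT}$ | N/A |
| Mukherjee and Maillard (2019) | global at each changepoint, separated | $\mathrm{poly}(K)\sqrt{GT}$ | one term per arm and piece |
| Komiyama et al. (2024) | global at each changepoint, detectable | $\sqrt{GT}$ for fixed $K$ | stationary case |
| LM-CPD and lower bound | Assumption 1 | $\sqrt{GT}+\min\{\sqrt{KGT},K^{1/3}T^{2/3}\}$ | $(G+K\min\{S,1/\Delta\})/\Delta$ |
| Corollary 2 and lower bound | arbitrary, $M$ eras | $\sqrt{GT}+\min\{\sqrt{KGT},(MK)^{1/3}T^{2/3}\}$ | N/A |

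Section 2 sets up the problem, Section 3 gives the algorithms and Section 4 states the results. Section 5 discusses related work and Section 6 concludes. The proofs are in the appendices.

## 2. Problem Setup

### 2.1 Preliminaries

Let $2\le K\le T$. An instance is a fixed sequence $\mu_1,\dots,\mu_T\in[0,1]^K$. In round $t$ the learner pulls arm $I_t$ and receives a reward $X_t\in[0,1]$, whose mean given $I_t$ and the past is $\mu_t(I_t)$. We write $\|\cdot\|$ for the supremum norm and $C$ for universal constants that may change from line to line.

A *piece* is a maximal interval on which $\mu_t$ is constant, and $G$ is the number of pieces. Let $\Theta=\{\mu_1,\dots,\mu_T\}$, $S=|\Theta|$ and $V=\sum_{t<T}\|\mu_{t+1}-\mu_t\|$.

**Assumption 1 (Global changes).** There are $\kappa\ge1$ and $\eta\ge0$ such that, for all rounds $s,t$ and all arms $i$,
$$\|\mu_s-\mu_t\|\le\max\{\kappa\,|\mu_s(i)-\mu_t(i)|,\ \eta\}.$$

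For $\eta=0$ this is the type of condition that Komiyama et al. (2024) use for gradual changes, without their limit on the speed of change. It holds when a hidden factor $\omega_t$, such as a pathogen's level of resistance, drives every arm. That is, $\mu_t(i)=f_i(\omega_t)$, where the $f_i$ are unknown monotone curves whose absolute slopes all lie within a factor $\kappa$ of each other. Some curves may increase while others decrease, and $\omega_t$ may move arbitrarily. A positive $\eta$ exempts small changes from the condition.

**Assumption 2 (Optimality gap).** In every $\mu_t$, one arm exceeds all the others by at least $\Delta\ge0$.

This always holds with $\Delta=0$. Only Theorem 2 needs $\Delta>0$.

**Definition 1.** An instance has $M$ *eras* if the horizon can be cut into $M$ intervals, on each of which Assumption 1 holds with constant $\kappa$ and $\eta=0$.

A single piece is an era, so every instance has at most $G$ eras.

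### 2.2 Regret Definition

For a mean vector $\theta$, the optimality gap of arm $i$ is $\Delta_i(\theta)=\max_j\theta(j)-\theta(i)$. The regret is $R_T=\sum_{t\le T}\Delta_{I_t}(\mu_t)$.

### 2.3 Problem Complexity

We measure separately how often the environment moves and how many places it visits. Let $G_\epsilon$ be the least number of intervals, called *blocks*, that partition the horizon so that $\|\mu_s-\mu_t\|\le\epsilon$ within each block. Let $N_\epsilon$ be the largest size of a subset of $\Theta$ whose pairwise distances exceed $\epsilon$. Under Assumption 1, for positive $\epsilon\ge\eta$,
$$G_\epsilon\le\min\{G,\ 1+V/\epsilon\},\qquad N_\epsilon\le\min\{S,\ 1+\kappa/\epsilon\}.\tag{1}$$
The first bound follows by building the blocks greedily. The second holds because vectors more than $\epsilon$ apart have first coordinates more than $\epsilon/\kappa$ apart.

## 3. Algorithms

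LM-CPD takes $T$, $\kappa$ and $\Delta$ as inputs, with $\Delta=0$ if no gap is known. For levels $k\ge0$ it sets
$$\lambda=\lceil4\log T\rceil,\quad \Lambda=220\kappa^2\lambda^2,\quad r_*=\frac{\Delta}{256\kappa^2},\quad n_k=\lambda4^k,\quad r_k=\max\{2^{-k},r_*\}.$$

A *landmark* $c$ of level $k$ consists of a *sentinel* arm $a_c$ and a value $m_c\in[0,1]$. It stands for the regimes in which arm $a_c$ has mean within about $r_k$ of $m_c$. Each level $k\ge1$ keeps a list $\mathcal L_k$ of landmarks, initially empty. Level 0 has one permanent landmark, the *root*, with arm 1 and value $1/2$.

Every landmark has a *wear* counter, initially zero, and its own *learner*, a copy of Tsallis-INF (Zimmert and Seldin, 2021). At its $s$-th call the learner draws an arm from the distribution $p$ that minimises
$$\langle p,\hat L\rangle-4\sqrt s\,\sum_i\sqrt{p(i)}.$$
Here $\hat L$ is the sum, over its earlier calls, of the loss estimates $\hat\ell(i)=(1-X)\mathbf 1\{I=i\}/p(i)$.

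**Algorithm 1: Trial$(c,\text{partner},\tau)$, for a landmark $c$ of level $k$**

1. For $n=1,\dots,n_k$:
   - Pull $a_c$ and call the reward $Y_n$. Then pull the arm chosen by the partner. These two rounds form a *pair*.
   - For $w\le n$, the window $Y_{n-w+1},\dots,Y_n$ *fails* if its average differs from $m_c$ by more than $\tau r_k+\sqrt{\lambda/w}$. Otherwise it *passes*. If some window fails, leave the loop.
2. Add $u=\min\{1,r_k\sqrt{n/\lambda}\}$ to the wear of $c$, where $n$ is the number of pairs played.
3. Return *reject* if a window failed, and *accept* otherwise.

**Algorithm 2: Landmark Changepoint Detector (LM-CPD)**

Repeat the following *sweep* until round $T$.

1. Set $v$ to the root and run Trial$(v,\text{learner of }v,5)$. The root is always accepted.
2. (*Scan.*) For $k=1,2,\dots$, run Trial$(c,\text{learner of }c,5)$ for each $c\in\mathcal L_k$ in turn, until one is accepted.
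   - If $c$ is accepted, set $v=c$ and go to the next level.
   - If none is accepted, the sweep *misses at level $k$*. Go to step 3.
3. (*Calibration.*) Choose uniformly one of the $n_{k-1}$ pulls made by the learner of $v$ in this sweep, and let $b$ be its arm. Run Trial$(v,\text{always }b,9)$.
4. If that trial accepts, let $m$ be the average reward of its partner pulls. With probability $1/K$, add the landmark $(b,m)$ to $\mathcal L_k$.
5. Delete from the lists every landmark whose wear is at least $\Lambda K$.

A sweep locates the current regime at ever finer resolution. Sentinels are drawn from a learner's play, so they are nearly optimal on average and cheap to monitor. The coin in step 4 guards against changes that mislead a sweep. A false landmark may cost about as much as $K$ sweeps, but a misled sweep creates one only with probability $1/K$.

**Algorithm 3: LM-CPD-Mix**

The inputs are $T$, $\kappa$ and $\epsilon=2^{-h}$ for an integer $h\ge1$. Run LM-CPD with $\Delta=0$ and four changes.

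1. A sweep that accepts a landmark of level $h$ goes directly to step 5.
2. The learners of level $k$ run Exp3.S (Auer et al., 2002) with rate $\gamma=r_k/K$. They start from the uniform distribution and update by $q(i)\propto p(i)e^{-\gamma\hat\ell(i)}$ and $p(i)\leftarrow(1-1/T)q(i)+1/(KT)$.
3. At the end of a sweep, any list $\mathcal L_k$ with at least $\Lambda/r_k$ members is emptied.
4. Each landmark of level $k\ge1$ keeps a *score*: the learner's reward minus the sentinel's reward, summed over the pairs of its scan trials. As soon as the score exceeds $\Gamma K/r_k$, the trial stops and rejects, and the landmark is deleted. Here $\Gamma=C_0\kappa^2\lambda^2\Lambda^2$ for a large universal constant $C_0$.

**Running time of algorithms:** Each pair of rounds updates at most one learner and tests at most $T$ windows.

## 4. Main Results

The analysis first counts the sweeps and then bounds the regret per sweep. Let $P$ be the number of sweeps that LM-CPD begins. In the two lemmas, Assumptions 1 and 2 hold, $\epsilon\in(0,1]$ satisfies $\epsilon\ge\max\{\eta,r_*\}$, and $\chi=\mathbf 1\{\epsilon>r_*\}$.

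**Lemma 1 (Number of sweeps).** $\mathbb E[P]\le3G_\epsilon+4\lambda KN_\epsilon+2\chi\epsilon^2T$.

**Proof (Outline).** Landmarks created while the environment is still are well separated along one coordinate. The $j$-th nearest of them therefore receives wear $O(\kappa^2/j)$ in a scan. These terms sum to a logarithm, so searching the whole memory wears it out slowly. The proof is in Appendix B.

**Lemma 2 (Cost of sweeps).**
$$\mathbb E[R_T]\le C\kappa^6\lambda^6\Big(\frac{\mathbb E[P]+G_\epsilon}{\epsilon}+\chi\epsilon T\Big).$$

**Proof (Outline).** A trial continues only while the environment stays near its landmark. Together with the wear limit, this makes a landmark of level $k$ cost $\tilde O(K/r_k)$ on average over its life. Only one sweep in $K$ creates a landmark. The proof is in Appendix C.

**Theorem 1 (Regret of LM-CPD).** Under Assumptions 1 and 2, for every $\epsilon\in(0,1]$ with $\epsilon\ge\eta$,
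$$\mathbb E[R_T]\le C\kappa^6\log^7T\,\Big(\epsilon T+\frac{G_\epsilon+KN_\epsilon}{\epsilon}\Big).$$

**Proof.** For $\epsilon\ge r_*$, combine the two lemmas. For $\epsilon<r_*$, apply them at $r_*$, where $\chi=0$, and use that $G_\epsilon$ and $N_\epsilon$ are nonincreasing in $\epsilon$. ∎

**Corollary 1 (Gap-independent bounds).** If $\eta=0$, LM-CPD satisfies both
$$\mathbb E[R_T]=\tilde O\Big(\sqrt{GT}+\min\{\sqrt{KGT},K^{1/3}T^{2/3}\}\Big)\quad\text{and}\quad\mathbb E[R_T]=\tilde O\big((K+V)^{1/3}T^{2/3}\big).$$
A positive $\eta$ adds $\tilde O(\eta T)$ to each bound.

**Proof.** Use (1) and $S\le G$, taking $\epsilon$ in turn to be $\sqrt{KG/T}$, $\max\{\sqrt{G/T},(K/T)^{1/3}\}$ and $((K+V)/T)^{1/3}$. Replace $\epsilon$ by $\eta$ if $\eta$ is larger. If the chosen value exceeds 1, the corresponding bound follows from $R_T\le T$. ∎

**Discussion 1.** Take $K=T^{1/2}$ and $G=T^{2/3}$. The bound $\sqrt{KGT}$ is vacuous. A policy that restarts at the true changepoints cannot even try every arm in a typical piece. LM-CPD has regret $\tilde O(T^{5/6})$.

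The policy does not use $G$, $V$ or $\eta$. Doubling removes the knowledge of $T$ at the price of one more logarithm. Any upper bound on $\kappa$ is a valid input, so one may supply $\log T$ in its place once $\log T\ge\kappa$.

**Theorem 2 (Gap-dependent bound of LM-CPD).** Under Assumptions 1 and 2 with $\Delta>0$ and $\eta\le r_*$,
$$\mathbb E[R_T]=\tilde O\Big(\frac{G+K\min\{S,1/\Delta\}}{\Delta}\Big).$$

**Proof.** Apply the two lemmas with $\epsilon=r_*$, so that $\chi=0$, and use (1). ∎

**Discussion 2.** The bounds of Mukherjee and Maillard (2019) contain a term for each of the $KG$ pairs of an arm and a piece. They also grow as the changes become small. Theorem 2 does not involve the size of the changes, and its term in $K$ stays bounded as $G$ grows.

**Theorem 3 (Regret of LM-CPD-Mix).** On every instance with $G$ pieces and $M$ eras,
$$\mathbb E[R_T]=\tilde O\big(\epsilon T+G/\epsilon+MK/\epsilon^2\big).$$

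**Proof (Outline).** A new era can make every stored landmark obsolete. A list holds $\tilde O(1/r_k)$ landmarks, and the score limits the damage from each to $\tilde O(K/r_k)$. The proof is in Appendix D.

**Corollary 2 (Arbitrary instances).** Given $G$ and $M$, there is a policy with
$$\mathbb E[R_T]=\tilde O\Big(\sqrt{GT}+\min\{\sqrt{KGT},(MK)^{1/3}T^{2/3}\}\Big).$$

**Proof.** If the first term attains the minimum, run a single copy of Exp3.S with $\gamma=\sqrt{\lambda G/(KT)}$ and apply Lemma 3(b) of Appendix F. Otherwise use Theorem 3 with $\epsilon$ within a factor 2 of $\max\{\sqrt{G/T},(MK/T)^{1/3}\}$. The claim is trivial if this quantity exceeds 1. ∎

**Theorem 4 (Lower bounds).** There is a universal $c_0>0$ such that the following hold for every policy, even one that is told the changepoints. All rewards are Bernoulli, and in (a)–(c) we take $\kappa=3$ and $\eta=0$.

(a) Let $1\le M\le G\le T$ and $MK\le T$. Some instance with at most $G$ pieces and at most $M$ eras has
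$$\mathbb E[R_T]\ge c_0\Big(\sqrt{GT}+\min\{\sqrt{KGT},(MK)^{1/3}T^{2/3}\}\Big).$$

(b) Let $1\le V\le T$. Some instance satisfying Assumption 1, with variation at most $V$, has $\mathbb E[R_T]\ge c_0(K+V)^{1/3}T^{2/3}$.

(c) Let $0<\Delta\le1/8$, $2\le S\le G$ and $T\ge(G+KS)/\Delta^2$. Some instance satisfying Assumptions 1 and 2, with at most $G$ pieces and $S$ distinct vectors, has $\mathbb E[R_T]\ge c_0(G+K\min\{S,1/\Delta\})/\Delta$.

(d) Let $KG\le T$. Some instance with $G$ pieces, each of length at least $\lfloor T/G\rfloor$, has $\mathbb E[R_T]\ge c_0\sqrt{KGT}$, although at each changepoint all arms move in the same direction by between $1/8$ and $3/8$.

The proof is in Appendix E.

**Discussion 3.** Parts (a)–(c) show that Corollaries 1 and 2 and Theorem 2 are optimal up to logarithmic factors, for every fixed $\kappa\ge3$. In the hidden-factor example, the two terms of the rate have separate causes. The first is unavoidable even if the curves $f_i$ are known. The second is unavoidable even if the factor $\omega_t$ is observed. Knowing neither costs only their sum. Part (d) shows that under the original, changepoint-by-changepoint notion of a global change, the product $KG$ cannot be avoided.

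## 5. Related Works

For arbitrary changes, Auer et al. (2002) obtain $\tilde O(\sqrt{KGT})$, and Besbes et al. (2014) obtain $\tilde O((KV)^{1/3}T^{2/3})$. Auer et al. (2019) remove the knowledge of $G$, and Wei and Luo (2021) attain both rates without knowing $G$ or $V$. Suk and Kpotufe (2022) count only significant changes. In all of these bounds $K$ multiplies the amount of change.

Garivier and Moulines (2011) show that logarithmic regret is impossible for arbitrary changes. Logarithmic bounds have been given for global changes (Mukherjee and Maillard, 2019) and for decreasing rewards (Seznec et al., 2020), with a term for every arm in every piece. The closest works to ours are Mukherjee and Maillard (2019) and Komiyama et al. (2024). We take the model from them and use none of their results.

A hidden state has mostly been studied with known reward models. Atan et al. (2018) assume known invertible curves of one parameter, which may drift slowly. Maillard and Mannor (2014) and Hong et al. (2020) assume finitely many states whose models are known at least approximately. Zhou et al. (2021) learn the models when the state follows a finite Markov chain. Jin et al. (2026) use recent rewards and probes as features of a Markov state. We assume no dynamics, and the unknown regimes may range over a continuum.

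Zheng et al. (2019) and Azizi et al. (2022) exploit a small set of recurring optimal arms. Their cost per change grows with the size of that set, whereas ours does not.

Several of our tools are borrowed:

- The window test is a scan statistic in the style of Bifet and Gavaldà (2007).
- Checking a state against its predicted reward is standard in latent bandits.
- Running an adversarial learner in each cell of a multiscale cover follows Slivkins (2014), who observes the context.
- Creating a landmark with probability $1/K$ adapts the rule of Meyerson (2001) for opening facilities.
- The self-bounding argument in Appendix C is that of Zimmert and Seldin (2021).
- The lower bound within one piece is that of Auer et al. (2002).

## 6. Conclusions and Future Works

When changes are global between all pairs of times, a learner need not pay for its $K$ arms again at every changepoint. We gave the resulting minimax and gap-dependent rates, and the minimax rate when global and local changes are mixed.

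The results have three limitations. The policies need an upper bound on $\kappa$, Theorem 2 needs $\Delta$, and Corollary 2 needs $G$ and $M$. We have not optimised the powers of $\kappa$ and $\log T$. The constants are chosen for the proofs, and we report no experiments. Removing these inputs and finding a practical version are natural next steps.

## Appendix A. Notation and Basic Facts

Fix $\epsilon$ as in Lemma 1, and fix a partition into $G_\epsilon$ blocks. Call a level $k\ge1$ *coarse* if $r_k\ge\epsilon$, and *fine* otherwise. Put $\epsilon_k=0$ for coarse levels and $\epsilon_k=\epsilon$ for fine ones, so that $\epsilon\le r_k+\epsilon_k$. Fine levels exist only if $\chi=1$. Note that $\lambda\ge\max\{3,1+\log T\}$.

**Step 1 (Counting).** A sweep that reaches level $k$ has lasted at least $2n_{k-1}\ge4^k\ge r_k^{-2}$ rounds. Hence at most $\lambda$ levels $k\ge1$ are used. Let $F_k$ count the completed sweeps that miss at level $k$, and let $J_k$ count the landmarks created at level $k$. Then
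$$\sum_kF_k/r_k^2\le T,\qquad K\,\mathbb E[J_k]\le\mathbb E[F_k].\tag{2}$$

**Step 2 (Wear).** For a trial cut off by the horizon, compute $u$ from the number of pairs begun. A sweep adds at most 2 to the wear of any landmark. A trial of $n$ pairs has $u\ge\sqrt{n/n_k}\ge n/n_k$. So over its whole life, a landmark of level $k\ge1$ has
$$\text{wear at most }2\Lambda K,\qquad\text{and at most }2\Lambda Kn_k\text{ pairs}.\tag{3}$$
Considering the cases $r_k=r_*$ and $r_k=2^{-k}$ also gives
$$(r_k-r_*)\,n_k\le\lambda/r_k.\tag{4}$$

**Step 3 (Good event).** Let $\mathcal E$ be the event that, on every set of rounds of the form $\{s,s+2,\dots,s+2(w-1)\}$, the average of $X_t-\mu_t(I_t)$ is at most $\sqrt{\lambda/w}$ in absolute value. The Azuma–Hoeffding inequality and a union bound give
$$\mathbb P(\mathcal E^c)\le2T^2e^{-2\lambda}\le2T^{-6}.$$
Each quantity whose expectation we bound by arguing on $\mathcal E$ is always at most $2T^2$. So $\mathcal E^c$ adds at most 1 to that expectation.

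Consider a window of $w$ sentinel pulls of a level-$k$ landmark $c$, lying in one block. Let $\theta$ be any mean vector of that block, and put $x=|\theta(a_c)-m_c|$. On $\mathcal E$ the window's average is within $\epsilon+\sqrt{\lambda/w}$ of $\theta(a_c)$. Therefore
$$\text{it passes}\ \Rightarrow\ x\le\tau r_k+\epsilon+2\sqrt{\lambda/w},\qquad\text{it fails}\ \Rightarrow\ x>\tau r_k-\epsilon.\tag{5}$$

## Appendix B. Proof of the Number of Sweeps (Lemma 1)

Call a sweep *quiet* if it is completed and lies within one block. At most $G_\epsilon$ sweeps are not quiet. Call a landmark *clean* if a quiet sweep created it. Fix a coarse level $k$ and write $r=r_k$. In Steps 1–3 we work on $\mathcal E$.

**Step 1 (Quiet calibrations accept).** Consider a quiet sweep that misses at level $k$. If $v$ is the root, the calibration accepts. Otherwise $v$ was accepted in the scan, so (5) with $w=n_{k-1}$ gives $x\le8r_{k-1}$. By (5) with $\tau=9$, a rejection in the calibration would need $x>8r_{k-1}$. So the calibration accepts.

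**Step 2 (Clean landmarks are separated).** For a clean landmark $c$ of level $k$, let $\nu^c$ be a mean vector of the block in which it was created. Since $m_c$ averages $n_{k-1}$ rewards,
$$|\nu^c(a_c)-m_c|\le\epsilon+2^{1-k}\le3r.$$
Let $c$ and $c'$ be clean landmarks that are in $\mathcal L_k$ at the same time, with $c$ the older. The sweep that created $c'$ rejected $c$, so (5) gives $|\nu^{c'}(a_c)-m_c|>4r$. Hence $\|\nu^c-\nu^{c'}\|>r\ge\epsilon$.

It follows that $\mathcal L_k$ never holds more than $N_\epsilon$ clean landmarks. By Assumption 1, we also have $|\nu^c(1)-\nu^{c'}(1)|>r/\kappa$.

**Step 3 (Wear on clean landmarks).** Fix one scan of $\mathcal L_k$, one block, and a mean vector $\theta$ of that block. Consider the clean landmarks whose trial in this scan is completed and lies within the block. Put $x_c=|\theta(a_c)-m_c|$. Assumption 1 gives
$$|\theta(1)-\nu^c(1)|\le\|\theta-\nu^c\|\le\kappa(x_c+3r).$$
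For $x\ge r$, the landmarks with $x_c\le x$ thus have $\nu^c(1)$ in an interval of length $8\kappa x$. By Step 2 there are at most $9\kappa^2x/r$ of them.

Suppose $x_c\ge12r$ and the trial of $c$ has $n\ge2$ pairs. The window of its first $n-1$ sentinel pulls passed. By (5), $x_c/2\le2\sqrt{\lambda/(n-1)}$, so $n\le17\lambda/x_c^2$. This also holds for $n=1$. Since $u\le1$ always, in every case the trial adds wear at most $12r/\max\{x_c,r\}$.

The landmark with the $j$-th smallest $x_c$ has $\max\{x_c,r\}\ge jr/(9\kappa^2)$, so it receives wear at most $108\kappa^2/j$. The total for this scan and block is at most $108\kappa^2\lambda$.

At most $P+G_\epsilon$ combinations of a scan of $\mathcal L_k$ and a block overlap. The remaining trials are at most $P$ calibrations, and at most $G_\epsilon$ trials that cross a block boundary or are cut off. So the total wear on clean landmarks of level $k$ is at most $110\kappa^2\lambda(P+G_\epsilon)$. By the choice of $\Lambda$, at most $(P+G_\epsilon)/(2\lambda K)$ of them are ever deleted.

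**Step 4 (Closing the count).** Let $Q_k$ count the quiet sweeps that miss at level $k$ and whose calibration accepts. Each creates a clean landmark with probability $1/K$. Every clean landmark is either deleted or still in the list at the end. So Steps 2 and 3 give
$$\mathbb E[Q_k]\le KN_\epsilon+\frac{\mathbb E[P]+G_\epsilon}{2\lambda}+1.$$
By Step 1 and (2), on $\mathcal E$ we have $P\le G_\epsilon+\sum_{k\text{ coarse}}Q_k+\chi\epsilon^2T$. Hence
$$\mathbb E[P]\le G_\epsilon+\lambda(KN_\epsilon+1)+\tfrac12(\mathbb E[P]+G_\epsilon)+\chi\epsilon^2T+1.$$
Rearranging, and using $2\lambda+2\le2\lambda KN_\epsilon$, proves the lemma. ∎

## Appendix C. Proof of the Cost of Sweeps (Lemma 2)

Put
$$H_k=\frac{\mathbb E[P]+G_\epsilon}{\max\{r_k,\epsilon\}}+\epsilon_kT.$$
This sequence is nondecreasing and at least 1. By (2),
$$K\,\mathbb E[J_k]/r_k\le\mathbb E[F_k]/r_k\le H_k.\tag{6}$$

**Step 1 (Anchors and regret decomposition).** The *anchor* of $c=(a,m)$ is a vector $\theta^c\in\Theta$ minimising $|\theta(a)-m|$, with ties broken by a fixed rule. Every $\theta\in\Theta$ has $|\theta(a)-\theta^c(a)|\le2|\theta(a)-m|$. So Assumption 1 gives
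$$\|\theta-\theta^c\|\le\max\{2\kappa|\theta(a)-m|,\ \epsilon\}.\tag{7}$$
For $\theta,\theta'\in\Theta$ and any arm $i$,
$$\Delta_i(\theta)\le2\Delta_i(\theta')+4\big(\|\theta-\theta'\|-\Delta/4\big)_+.\tag{8}$$
Indeed, a positive gap satisfies $\Delta_i(\theta)\le2\Delta_i(\theta)-\Delta$, and $\Delta_i(\theta)\le\Delta_i(\theta')+2\|\theta-\theta'\|$.

For a round $t$ in a trial of $c$, put $z_t=(\|\mu_t-\theta^c\|-30\kappa r_*)_+$. For each level $k\ge1$ define four sums.

- $Z_k$ is the sum of $z_t$ over all rounds in trials of level-$k$ landmarks.
- $A_k$ is the sum of $\Delta_{I_t}(\theta^c)$ over the pulls made by learners of level-$k$ landmarks $c$.
- $D_k$ is the sum of $n_k\Delta_b(\theta^v)$ over the calibrations in which $v$ has level $k$.
- $B_k$ is the sum of $2\Lambda Kn_k\Delta_{a_c}(\theta^c)$ over the landmarks $c$ created at level $k$.

The root uses at most $4\lambda$ rounds per sweep, and $30\kappa r_*\le\Delta/4$. So (8) and (3) give
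$$R_T\le4\lambda P+\sum_k\big(2A_k+2D_k+2B_k+4Z_k\big).\tag{9}$$

**Step 2 (Distance to the anchor).** Work on $\mathcal E$. Cut each trial at the block boundaries into *fragments*. Consider a fragment of $\ell$ rounds, in a level-$k$ trial with $n$ pairs and wear $u$.

If $\ell\ge5$, the fragment contains $w\ge2$ complete pairs, with $w-1\ge\ell/6$. The window formed by the first $w-1$ of them passed, because the trial continued. By (5), every round $t$ of the fragment satisfies
$$|\mu_t(a_c)-m_c|\le10r_k+\epsilon_k+5\sqrt{\lambda/\ell}.$$
This is trivially true if $\ell\le4$. By (7), the sum of $z_t$ over the fragment is at most $2\kappa\epsilon_k\ell+10\kappa g$, where
$$g=\big(2r_k\ell-3r_*\ell+\sqrt{\lambda\ell}\big)_+.$$

We claim that $g\le\min\{4\sqrt{\lambda\ell},\ 6\lambda u/r_k\}$. Recall that $\ell\le2n\le2n_k$.

- If $r_k=2^{-k}$, then $r_k\ell\le\sqrt{2\lambda\ell}$ and $\lambda u/r_k=\sqrt{\lambda n}$, which give the claim.
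- If $r_k=r_*$, then $g\le\min\{\sqrt{\lambda\ell},\lambda/r_k\}\le\sqrt2\,\lambda u/r_k$.

By (3), the sum of $g$ over the first fragments of all level-$k$ trials is at most $12\lambda\Lambda KJ_k/r_k$. There are at most $G_\epsilon$ other fragments. At a coarse level their sum is at most $6\lambda G_\epsilon/r_k$. At a fine level, by the Cauchy–Schwarz inequality, it is at most $4\sqrt{\lambda G_\epsilon T}\le2\lambda(\epsilon T+G_\epsilon/\epsilon)$. With (6), this gives
$$\mathbb E[Z_k]\le C\kappa\lambda\Lambda H_k.\tag{10}$$

**Step 3 (Pulls made by learners).** Suppose the learner of a level-$k$ landmark $c$ is called in round $t$, for the $s_t$-th time, and uses the distribution $p_t$. Let $i_t$ be a fixed best arm of $\theta^c$. Summing over all such rounds, Lemma 3(a) gives
$$\mathbb E\sum_t\big(\mu_t(i_t)-\mu_t(I_t)\big)\le6\,\mathbb E\sum_t\sum_{i\ne i_t}\sqrt{p_t(i)/s_t}.$$

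For $i\ne i_t$ we have $\Delta_i(\theta^c)\ge\Delta$, and so
$$\mu_t(i_t)-\mu_t(i)\ge\Delta_i(\theta^c)-\Delta/2-2z_t\ge\tfrac12\Delta_i(\theta^c)-2z_t.$$
The outer inequality also holds for $i=i_t$. Thus the left side is at least $\frac12\mathbb E[A_k]-2\mathbb E[Z_k]$.

For the right side, use $6\sqrt{p/s}\le r_kp+9/(r_ks)$. Since $r_*\le\Delta/4$,
$$r_k\sum_{i\ne i_t}p_t(i)\le(r_k-r_*)+\tfrac14\sum_ip_t(i)\Delta_i(\theta^c).$$
By (3) and (4), the right side is at most $\frac14\mathbb E[A_k]+(2\lambda\Lambda+9\lambda)K\,\mathbb E[J_k]/r_k$. With (6) and (10), we obtain
$$\mathbb E[A_k]\le C\kappa\lambda\Lambda H_k.\tag{11}$$

**Step 4 (Calibrations and sentinels).** The arm $b$ is uniform among the pulls of the learner of $v$ in the current sweep. If $v$ has level $k$, the conditional mean of $n_k\Delta_b(\theta^v)$ is therefore that sweep's contribution to $A_k$. Hence
$$\mathbb E[D_k]\le\mathbb E[A_k].\tag{12}$$

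The coin in step 4 of Algorithm 2 cancels the factor $K$ in $B_k$:
$$\mathbb E[B_k]=2\Lambda\,\mathbb E\sum n_k\Delta_b(\theta').$$
The sum runs over the sweeps that miss at level $k$ and whose calibration accepts, and $\theta'$ is the anchor of $(b,m)$. For $k=1$ it is at most $4\lambda F_1$.

Let $k\ge2$, and let $\bar z$ be the average of $z_t$ over the partner pulls of such a calibration. On $\mathcal E$,
$$|\theta^v(b)-m|\le2r_k+30\kappa r_*+\bar z.$$
Apply (7), and recall that $\Delta/4=64\kappa^2r_*$. This gives
$$\big(\|\theta^v-\theta'\|-\Delta/4\big)_+\le4\kappa(r_k-r_*)+2\kappa\bar z+\epsilon_k.$$
Now use (8), (4) and $n_k=4n_{k-1}$, and sum over the sweeps:
$$\sum n_k\Delta_b(\theta')\le8D_{k-1}+16\kappa\lambda F_k/r_k+32\kappa Z_{k-1}+8\epsilon_kT.$$
By (6), (10)–(12) and $H_{k-1}\le H_k$, for every $k\ge1$,
$$\mathbb E[B_k]\le C\kappa^2\lambda\Lambda^2H_k.\tag{13}$$

**Step 5 (Final bound).** Insert (10)–(13) into (9). There are at most $\lambda$ levels, and each $H_k$ is at most $(\mathbb E[P]+G_\epsilon)/\epsilon+\chi\epsilon T$. Since $\kappa^2\lambda^2\Lambda^2=220^2\kappa^6\lambda^6$, the lemma follows. ∎

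## Appendix D. Proof of the Regret Bound of LM-CPD-Mix (Theorem 3)

Here $r_*=0$, and every level in use is coarse. Moving each era boundary to the end of its piece, we may assume that eras are unions of pieces. Take the pieces as blocks, with $G$ in place of $G_\epsilon$. Appendix A remains valid.

Compute anchors from the mean vectors of the current era, so that (7) holds within each era. Put
$$U=\mathbb E[P]+G+MK/\epsilon,\qquad H_k=U/r_k.$$
Then (6) still holds.

**Step 1 (Bounds (10)–(13) remain valid).** The proof of (10) treats one block at a time, so it is unchanged.

The list $\mathcal L_k$ never has more than $2\Lambda/r_k$ members. So at most $J_k+2\Lambda M/r_k$ combinations of a level-$k$ landmark and an era involve a call to its learner. Apply Lemma 3(b), with a best arm of the current anchor as comparator. Since $\mu_t(i_t)-\mu_t(I_t)\ge\Delta_{I_t}(\theta^c)-2z_t$, and by (3),
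$$\mathbb E[A_k]\le2\mathbb E[Z_k]+\frac{\lambda K}{r_k}\Big(\mathbb E[J_k]+\frac{2\Lambda M}{r_k}\Big)+r_k\Lambda Kn_k\,\mathbb E[J_k]\le C\kappa\lambda\Lambda H_k.$$
This is (11).

Restrict $D_k$ to sweeps that lie in one era up to the choice of $b$, using the anchor of that era. Restrict $B_k$ to clean landmarks, using the anchor of the era in which each was created. Step 4 of Appendix C then gives (12) and (13). None of these constants depends on $C_0$.

**Step 2 (Number of sweeps).** Work on $\mathcal E$, and write $r=r_k$. Step 1 of Appendix B is unchanged. Steps 2 and 3 there apply to the clean landmarks created in the current era. (A landmark rejected because of its score leaves the list at once, so it does not affect the separation argument.) In particular, $\mathcal L_k$ holds at most $1+\kappa/r\le2\kappa/r$ such landmarks at a time.

During the era of its creation, each clean landmark of level $k$ meets one of four fates.

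1. *It survives the era.* There are at most $2\kappa M/r$ of these.
2. *It is deleted for wear.* There are at most $(P+G)/(2\lambda K)$ of these.
3. *Its list is emptied.* The list is emptied at most $J_kr/\Lambda$ times, so there are at most $2\kappa J_k/\Lambda$ of these.
4. *It is deleted for its score.*

To count the last kind, note that noise contributes at most $2\sqrt{\lambda n}=2\lambda u/r$ to the score in a trial of $n$ pairs. By (3), its total contribution is at most $4\lambda\Lambda K/r\le\Gamma K/(2r)$. The means in a pair $(t,t+1)$ contribute
$$\mu_{t+1}(I_{t+1})-\mu_t(a_c)\le\Delta_{a_c}(\theta^c)+z_t+z_{t+1}.$$
So each landmark of the last kind contributes at least $\Gamma K/(2r)$ to $B_k+Z_k$. By (10) and (13), $K$ times their expected number on $\mathcal E$ is at most $C\kappa^2\lambda\Lambda^2U/\Gamma$. We choose $C_0$ so that this is at most $U/(8\lambda)$.

Also $2\kappa K\,\mathbb E[J_k]/\Lambda\le U/(8\lambda)$ by (2). Adding the four kinds gives
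$$\mathbb E[Q_k]\le\frac{2\kappa MK}{\epsilon}+\frac{3U}{4\lambda}+1.$$
At most $\epsilon^2T$ sweeps accept a landmark of level $h$, so $P\le G+\epsilon^2T+\sum_kQ_k$ on $\mathcal E$. Taking expectations and rearranging,
$$U\le C\big(G+\epsilon^2T+\kappa\lambda MK/\epsilon\big).\tag{14}$$

**Step 3 (Final bound).** The pulls of level-$k$ learners have regret at most $A_k+2Z_k$.

Let $W_k$ be the regret of the sentinel pulls in level-$k$ scan trials. For a pair $(t,t+1)$ of such a trial,
$$\Delta_{a_c}(\mu_t)\le\Delta_{I_{t+1}}(\mu_{t+1})+\big[\mu_{t+1}(I_{t+1})-\mu_t(a_c)\big]+\mathbf 1\{\mu_t\ne\mu_{t+1}\}.$$
Whether a pair starts in round $t$ is determined by the past. So the sum of the bracketed terms has the same expectation as the sum of the final scores. Each score is at most $\Gamma K/r_k+1$. Allowing for one pair cut off by the horizon,
$$\mathbb E[W_k]\le\mathbb E[A_k+2Z_k]+2\Gamma H_k+G.$$

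Next consider a calibration of a level-$k$ landmark $v$, in a sweep that lies within one era. It pulls $a_v$ no more often than the accepted scan trial of $v$ did, and the anchor is the same. So these calibrations have total regret at most $W_k+D_k+2Z_k$.

At most $M$ sweeps cross an era boundary, and their calibrations use at most $2\lambda M/\epsilon^2$ rounds in all. The root uses at most $4\lambda P$ rounds. Adding these terms over the levels gives $\mathbb E[R_T]=\tilde O(U/\epsilon)$, and (14) completes the proof. ∎

## Appendix E. Proof of the Lower Bounds (Theorem 4)

We use $J$ intervals of length $L$, extend the last one to round $T$, and fix $\delta\le1/8$. The mean vectors of the intervals are drawn independently, so earlier intervals give no information about the current one. All means lie in $[1/4,3/4]$. There, two Bernoulli laws whose means differ by $\delta$ have Kullback–Leibler divergence at most $6\delta^2$.

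**Step 1 (Two recurring regimes).** In each interval choose uniformly between
$$\big(\tfrac12+\delta,\tfrac12,\tfrac14,\dots,\tfrac14\big)\quad\text{and}\quad\big(\tfrac12,\tfrac12+\delta,\tfrac14+\delta,\dots,\tfrac14+\delta\big).$$
All coordinates differ by $\delta$, so Assumption 1 holds, and Assumption 2 holds with $\Delta=\delta$.

Suppose $\delta\le1/(8\sqrt L)$. By Pinsker's inequality, the two laws of the $L$ observations are within total variation $\delta\sqrt{3L}\le1/2$. Each pull is therefore suboptimal with probability at least $1/4$. The expected regret is at least $JL\delta/4$.

**Step 2 (New regimes).** In interval $j$, give all arms a mean $q_j$, except one uniformly random arm that has mean $q_j+\delta$.

Let $T_i$ count the pulls of arm $i$ in these $L$ rounds. Let $\mathbb E_i$ refer to arm $i$ being raised, and $\mathbb E_0$ to no arm being raised. Pinsker's inequality gives
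$$\mathbb E_i[T_i]\le\mathbb E_0[T_i]+L\delta\sqrt{3\,\mathbb E_0[T_i]}.$$
Averaged over $i$, the right side is at most $L/K+L\delta\sqrt{3L/K}$. If $\delta\le\frac18\sqrt{K/L}$, this is at most $3L/4$. The expected regret is then again at least $JL\delta/4$.

A *staircase* is a run of at most $1/(4\delta)$ consecutive intervals with base means $\frac14,\frac14+2\delta,\frac14+4\delta,\dots$. Between two of its intervals that are $d\ge1$ steps apart, every arm moves by between $(2d-1)\delta$ and $(2d+1)\delta$. So a staircase satisfies Assumption 1 with $\kappa=3$ and $\eta=0$.

**Step 3 (Choice of parameters).** In (a), (b) and (d) take $L=\lfloor T/J\rfloor$. Take $\delta=\frac18\sqrt{J/T}$ in Step 1 and $\delta=\frac18\sqrt{KJ/T}$ in Step 2. The two steps then give regret at least $\sqrt{JT}/64$ and $\sqrt{KJT}/64$, respectively.

(a) Use Step 1 with $J=G$. Use Step 2 with $J=\lfloor\min\{G,M^{2/3}(T/K)^{1/3}\}\rfloor$. Then $M\le J\le T/K$ and $\delta J/M\le1/8$. Hence $\lceil J/M\rceil\le1/(4\delta)$, and the intervals can be arranged in $M$ staircases.

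(b) Use Step 1 with $J=\lfloor V^{2/3}T^{1/3}\rfloor$, which has variation at most $J\delta\le V$. Use Step 2 with one staircase and $J=\lfloor(T/K)^{1/3}\rfloor$, which has variation at most $3J\delta\le1$.

(c) Take $\delta=\Delta$. Use Step 1 with $J=G$ and $L=\lfloor1/(64\Delta^2)\rfloor$. Use Step 2 with one staircase, $J=\min\{S,\lfloor1/(4\Delta)\rfloor\}$ and $L=\lfloor K/(64\Delta^2)\rfloor$.

(d) Use Step 2 with $J=G$, letting $q_j$ alternate between $1/4$ and $1/2$.

In (a)–(c), the larger of the two bounds is at least half their sum. In each case some realisation of the random instance has regret at least the average. ∎

## Appendix F. Guarantees of the Learners

Both bounds below are standard. We include proofs because our learners are started and called at random times.

**Lemma 3.** Consider a family of learners called in a set $\mathcal T$ of rounds. Suppose the past determines whether $t\in\mathcal T$, which learner is called, and a comparator arm $i_t$. Let $p_t$ be that learner's distribution and $s_t$ its number of calls, including this one. Put $\mathcal R=\mathbb E\sum_{t\in\mathcal T}(\mu_t(i_t)-\mu_t(I_t))$.

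(a) If the learners run Tsallis-INF and each has a constant comparator, then
$$\mathcal R\le6\,\mathbb E\sum_{t\in\mathcal T}\sum_{i\ne i_t}\sqrt{p_t(i)/s_t}.$$

(b) Suppose they run Exp3.S with rate $\gamma$. Split each learner's calls into runs with a constant comparator, and let $\Sigma$ be the total number of runs. Then
$$\mathcal R\le\lambda\,\mathbb E[\Sigma]/\gamma+\gamma K\,\mathbb E|\mathcal T|/2.$$

**Proof.** The loss estimates are conditionally unbiased, so $\mathcal R=\mathbb E\sum_{t\in\mathcal T}(\langle p_t,\hat\ell_t\rangle-\hat\ell_t(i_t))$. We bound this sum along every path, one learner at a time. Index that learner's calls by $s$.

**Step 1 (Tsallis-INF).** Let $i^*$ be the comparator, $\beta_s=2\sqrt s$ and $\Psi(p)=2(1-\sum_i\sqrt{p(i)})$. Let $\Phi_s(L)=\min_p\{\langle p,L\rangle+\beta_s\Psi(p)\}$. The minimiser for $L=\hat L_{s-1}$ is $p_s$, which has full support. Its first-order optimality gives
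$$\langle p_s,\hat\ell_s\rangle=\Phi_s(\hat L_s)-\Phi_s(\hat L_{s-1})+\sigma_s,$$
where
$$\sigma_s=\max_q\Big\{\langle p_s-q,\hat\ell_s\rangle-\beta_s\sum_i\frac{(\sqrt{p_s(i)}-\sqrt{q(i)})^2}{\sqrt{p_s(i)}}\Big\}.$$

Put $\rho_s=\sum_{i\ne i^*}\sqrt{p_s(i)/s}$. Evaluating $\Phi_{s-1}$ at $p_s$ gives
$$\Phi_{s-1}(\hat L_{s-1})-\Phi_s(\hat L_{s-1})\le-(\beta_s-\beta_{s-1})\Psi(p_s)\le4\rho_s.$$
Since $\Phi_0(0)=0$ and $\Phi_s(\hat L_s)\le\hat L_s(i^*)$, telescoping shows that for any number of calls,
$$\sum_s\big(\langle p_s,\hat\ell_s\rangle-\hat\ell_s(i^*)\big)\le\sum_s(4\rho_s+\sigma_s).$$

In $\sigma_s$ we may replace $\hat\ell_s(i)$ by $y_i=\hat\ell_s(i)-(1-X)\ge-1$, because $p_s-q$ sums to zero. Write $p=p_s(i)$ and $d=\sqrt p-\sqrt{q(i)}$. Since $\beta_s\ge2$, the $i$-th term of $\sigma_s$ is
$$2\sqrt p\,y_id-\Big(y_i+\frac{\beta_s}{\sqrt p}\Big)d^2\le2\sqrt p\,y_id-\frac{\beta_s}{2\sqrt p}d^2\le\frac{2p^{3/2}y_i^2}{\beta_s}.$$
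The conditional mean of $y_i^2$ is at most $(1-p)/p$. So the conditional mean of $\sigma_s$ is at most $s^{-1/2}\sum_i\sqrt{p_s(i)}(1-p_s(i))\le2\rho_s$. This proves (a).

**Step 2 (Exp3.S).** The inequalities $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\log x\le x-1$ give, for every arm $i$,
$$\gamma\big(\langle p_s,\hat\ell_s\rangle-\hat\ell_s(i)\big)\le\log\frac{q_s(i)}{p_s(i)}+\frac{\gamma^2}2\sum_jp_s(j)\hat\ell_s(j)^2.$$
We have $p_s(i)\ge1/(KT)$ and $p_{s+1}(i)\ge(1-1/T)q_s(i)$. So over one run the logarithms sum to at most $\log(KT)-T\log(1-1/T)\le\lambda$. The conditional mean of $\sum_jp_s(j)\hat\ell_s(j)^2$ is at most $K$. This proves (b). ∎
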